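# The number of cube-ideal sets and their typical resistance

Claude

*Autonomous unpublished manuscript*

**Abstract**

A set $S\subseteq\{0,1\}^n$ is *cube-ideal* if its convex hull can be cut out of $[0,1]^n$ by generalized set covering inequalities. Abdi and Cornuéjols classified the cube-ideal sets that stay cube-ideal under all $2^n$ additions or deletions of a single point. We show that, as $n\to\infty$, almost every cube-ideal set survives $2^{n-1}-(\frac{49}{64}+o(1))n^3$ of these changes. The proof describes almost all cube-ideal sets and shows that their number is
$$(1+o(1))\,n^2\,e^{(49n^2-133n+198)/64}\,2^{2^{n-1}}.$$
We also show that the largest number of single-point changes needed to make a set cube-ideal is $(\frac13+o(1))2^n$.

## 1 Introduction

Let $S\subseteq\{0,1\}^n$ and write $\overline S:=\{0,1\}^n-S$. The *cuboid* of $S$ is the clutter whose members have incidence vectors $(z_1,1-z_1,\dots,z_n,1-z_n)$, $z\in S$. The set $S$ is *cube-ideal* if its cuboid is an ideal clutter. Equivalently [3], $\operatorname{conv}(S)$ is defined by $\mathbf 0\le x\le\mathbf 1$ and inequalities
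$$\sum_{i\in I}x_i+\sum_{j\in J}(1-x_j)\ge1,\qquad I,J\subseteq[n]\text{ disjoint}.$$

Say that a cube-ideal set $S$ *resists* a point $x$ if the symmetric difference $S\triangle\{x\}$ is cube-ideal. The *resistance* $\rho(S)$ is the number of points that $S$ resists. Abdi and Cornuéjols [1] determined the sets with $\rho(S)=2^n$, and deduced that their cuboids have the max-flow min-cut property. At the other extreme, we will see that $\rho(S)=0$ occurs for every $n\ge6$. How resistant is a typical cube-ideal set?

Below, "almost every" refers to a proportion tending to $1$ as $n\to\infty$. Sets are labeled, so isomorphic sets are counted separately.

**Theorem 1.1.** *Almost every cube-ideal set $S\subseteq\{0,1\}^n$ satisfies*
$$\rho(S)=2^{n-1}-\left(\tfrac{49}{64}+o(1)\right)n^3.$$

To prove this, we count the cube-ideal sets and find their typical structure. Let
$$\Lambda_n:=\frac{49n^2-133n+198}{64}.$$
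A *restriction* of $S$ is obtained by fixing the values of some coordinates and dropping those coordinates. Restrictions are taken up to permuting and complementing coordinates. No cube-ideal set has $P_3:=\{110,101,011\}$ or $S_3:=P_3\cup\{111\}$ as a restriction.

**Theorem 1.2.** *The number of cube-ideal subsets of $\{0,1\}^n$ is*
$$(1+o(1))\,n^2\,e^{\Lambda_n}\,2^{2^{n-1}}.$$
*The same formula counts the subsets with no $P_3,S_3$ restriction. In particular, almost every such subset is cube-ideal.*

Every superset of a parity class is cube-ideal, so one might expect a typical cube-ideal set to nearly contain a parity class. Instead, it singles out two coordinates. A *square frame* is one of the $n(n-1)$ sets
$$\Big\{x\in\{0,1\}^n:\sum_{k\ne i,j}x_k\equiv b\pmod 2\Big\},\qquad 1\le i<j\le n,\quad b\in\{0,1\}.$$
Call a set *scattered* if it has at most $n^2$ points, any two at Hamming distance at least $9$.

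**Theorem 1.3.** *For almost every cube-ideal set $S\subseteq\{0,1\}^n$, there is a unique square frame $F$ such that $\overline S-F$ is scattered. For uniformly random cube-ideal $S$, the distribution of $|\overline S-F|$ is within $o(1)$ in total variation of the Poisson distribution with mean $\Lambda_n$.*

The same tools determine how far a set can be from cube-idealness.

**Theorem 1.4.** *Every subset of $\{0,1\}^n$ differs from some cube-ideal set in at most $2^n/3$ points. Some subset differs from every cube-ideal set in at least $(\frac13-o(1))2^n$ points.*

### 1.1 Obstructions and frames

Let $N:=2^n$, let $G_n$ be the hypercube graph, and let $e_i$ be the $i$th unit vector. Points are added modulo $2$, and $\log$ has base $2$. In asymptotic arguments $n$ is assumed to be large.

Following [1], we work with the excluded sets $P_3,S_3$ rather than with polyhedra. It is convenient to pass to complements. An *obstruction* of $T\subseteq\{0,1\}^n$ consists of a *center* $v$ and distinct directions $i,j,k$ such that
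$$v,\ v+e_i,\ v+e_j,\ v+e_k\in T\qquad\text{and}\qquad v+e_i+e_j,\ v+e_i+e_k,\ v+e_j+e_k\notin T.$$
We call $T$ *admissible* if it has no obstruction, that is, if $\overline T$ has no $P_3,S_3$ restriction.

A *$K$-frame* is a set $F$ such that $G_n[F]$ and $G_n[\overline F]$ have maximum degree at most $2$, and
$$J(F):=\{j\in[n]:F+e_j=\overline F\}$$
has at least $n-K$ elements. For $n>K$, a $K$-frame has $N/2$ points, and all of its $2^{N/2}$ subsets are admissible. Relative to $F$, the points of $T-F$ are the *defects* of $T$.

We will show that almost every admissible set has few defects relative to some frame, and that the defects lie far apart. Square frames dominate the count because they accommodate a defect most easily.

Single defects are studied in §2. In §3 we derive Theorems 1.2 and 1.3 from two ingredients, whose proofs occupy §4–§6. Theorems 1.1 and 1.4 are proved in §7.

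### 1.2 Related notions and work

Sets that resist the addition of points were studied in [2, 4]. The two-sided notion is from [1], where the absence of $P_3,S_3$ minors serves as a substitute for cube-idealness. By Theorem 1.2, even the absence of $P_3,S_3$ restrictions admits only a vanishing proportion of additional sets.

A set $S$ is cube-ideal if the components of $G_n[\overline S]$ are sub-hypercubes [16], or if this graph has maximum degree at most $2$ [7]. Either result gives at least $2^{N/2}$ cube-ideal sets. Partitioning the hypercube into $3$-cubes gives the upper bound $240^{N/8}$. We are not aware of an earlier determination of even the logarithm of their number to first order.

The model for Theorem 1.2 is the theorem of Korshunov and Sapozhenko [14] that $G_n$ has $(2\sqrt e+o(1))2^{N/2}$ independent sets. We borrow from that subject the decomposition of defects into linked clusters with multiplicative weights; see [8, 11], and [15] for a version with soft constraints. Lemma 4.3 adapts the algorithm of Kleitman and Winston [13]; for related counting of sparse induced subgraphs, see [17]. Taking the symmetric difference with a parity class is the device of Gotsman and Linial [9]. Our use of an isoperimetric inequality in the presence of a small separating set follows Kahn and Park [12].

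There are two difficulties that independent sets do not have. Admissible sets can have large degrees and are not closed under taking subsets. Also, many frames other than the parity classes have to be considered.

## 2 Single defects

The *induced clutter* of $S$ at a point $p$ consists of the minimal sets $I\subseteq[n]$ with $p+\sum_{i\in I}e_i\in S$.

**Theorem 2.1** ([3])**.** *A set is cube-ideal if, and only if, all of its induced clutters are ideal.*

We also use three standard facts (see [3]). Idealness is preserved under minors. The *deltas* $\{\{1,2\},\dots,\{1,k\},\{2,\dots,k\}\}$, $k\ge3$, are nonideal. The delta with $k=3$ is the only nonideal clutter on at most three elements.

**Remark 2.2.** *If $S$ is cube-ideal, then $\overline S$ is admissible. The converse holds if $G_n[\overline S]$ has maximum degree at most $3$.*

*Proof.* An obstruction gives a delta minor in the induced clutter at its center. For the converse, the induced clutter at $p\in\overline S$ consists of the singletons $\{i\}$ with $p+e_i\in S$, together with a clutter on the at most three remaining elements. By admissibility the latter is not a delta, so the induced clutter is ideal. At $p\in S$ the induced clutter is $\{\emptyset\}$, which is ideal. $\square$

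Fix $K$ and a $K$-frame $F$. Let $B$ be a uniformly random subset of $F$. For $A\subseteq\overline F$, define
$$w(A):=\Pr[A\cup B\text{ is admissible}],\qquad \Lambda(F):=\sum_{v\in\overline F}w(\{v\}).$$
Exactly $w(A)2^{N/2}$ admissible sets have defect set $A$.

**Lemma 2.3.** *If $A_1,A_2\subseteq\overline F$ are at distance at least $7$, then $A_1\cup A_2\cup B$ is admissible if, and only if, $A_1\cup B$ and $A_2\cup B$ are. Moreover, $w(A_1\cup A_2)=w(A_1)w(A_2)$.*

*Proof.* As $G_n[F]$ has maximum degree at most $2$, the $3$-cube containing an obstruction must contain a defect. No $3$-cube meets both $A_1$ and $A_2$, which gives the first statement. Admissibility of $A_i\cup B$ depends only on points within distance $3$ of $A_i$, so the two events are independent. $\square$

**Lemma 2.4.** *Let $F$ be a square frame whose defining sum omits coordinates $1,2$, and let $v\in\overline F$. Then $\{v\}\cup B$ is admissible if, and only if,*

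*(a) at most two of $v+e_3,\dots,v+e_n$ belong to $B$, and*

*(b) no such point $u\in B$ has $u+e_1,u+e_2\in B$ and $u+e_1+e_2\notin B$.*

*Consequently, $\Lambda(F)=\Lambda_n$.*

*Proof.* The points $v+e_1$, $v+e_2$ and $v+e_k+e_l$, $3\le k<l$, lie outside $F\cup\{v\}$. Hence an obstruction centered at $v$ exists exactly when (a) fails. Any other obstruction is centered at some $u=v+e_k\in B$ and has directions $1,2,k$. One of these exists exactly when (b) fails.

The points $v+e_k$, $k\geq 3$, lie in distinct components of $G_n[F]$, each a square in directions $1,2$. Therefore
$$w(\{v\})=2^{-(n-2)}\left(1+\frac78(n-2)+\frac{49}{64}\binom{n-2}2\right).\tag{1}$$
Multiplying by $2^{n-1}$ gives $\Lambda_n$. $\square$

**Lemma 2.5.** *For fixed $K$, every $K$-frame $F$ that is not a square frame satisfies $\Lambda(F)\le\frac9{16}n^2+O(n)$.*

*Proof.* If $F$ or $\overline F$ contains a square, then the degree bound forces each neighboring parallel square into the opposite set. Repeating this shows that $F$ is a square frame. So $\overline F$ contains no square.

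Take $v\in\overline F$, with $s\le2$ neighbors in $\overline F$. The probability that at most one of the points $v+e_j$, $j\in J(F)$, lies in $B$ is $O(n2^{-n})$.

Now fix distinct $j,k\in J(F)$, and consider the event that $v+e_j,v+e_k\in B$ and $\{v\}\cup B$ is admissible. A third neighbor $v+e_i\in B$ would give an obstruction centered at $v$, because $v+e_i+e_j$, $v+e_i+e_k$ and $v+e_j+e_k$ all lie in $\overline F-\{v\}$. The event thus determines $B$ on the $n-s$ neighbors of $v$ in $F$, and has probability at most $2^{s-n}$.

Suppose that $s=2$, with $v+e_i,v+e_{i'}\in\overline F$. Then $v+e_i+e_{i'}\in F$. For $u\in\{v+e_j,v+e_k\}$, it follows that $u+e_i,u+e_{i'}\in F$ and $u+e_i+e_{i'}\in\overline F-\{v\}$. Hence $u+e_i$ and $u+e_{i'}$ cannot both be in $B$. This contributes a further factor $(3/4)^2$.

In all cases, $w(\{v\})\le\frac94\binom n22^{-n}+O(n2^{-n})$. Summing over $v$ finishes the proof. $\square$

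## 3 The number and structure of cube-ideal sets

The proofs of Theorems 1.2 and 1.3 rest on the next two results.

**Theorem 3.1.** *There is an absolute constant $K$ such that all but $o(2^{N/2})$ admissible sets $T$ satisfy $|T-F|\le Nn^{-1/5}$ for some $K$-frame $F$.*

**Theorem 3.2.** *Fix $K$. Uniformly over $K$-frames $F$, at most $(1+o(1))e^{\Lambda(F)}2^{N/2}$ admissible sets $T$ satisfy $|T-F|\le Nn^{-1/5}$.*

*Proof of Theorems 1.2 and 1.3, assuming Theorems 3.1 and 3.2.* A $K$-frame $F$ is determined by a set of $K$ coordinates containing $[n]-J(F)$ and by its intersection with the $K$-cube they span. So there are $O(n^K)$ such frames. Since $\frac9{16}<\frac{49}{64}$, Lemmas 2.4 and 2.5 show that the number of admissible sets is at most
$$(1+o(1))\,n(n-1)\,e^{\Lambda_n}2^{N/2}.\tag{2}$$

Call $(F,T)$ a *standard pair* if $F$ is a square frame, $T$ is admissible, and $T-F$ is scattered. In a standard pair, a defect has at most two neighbors in $T$, by Lemmas 2.3 and 2.4. A point of $F$ has at most three. Hence $\overline T$ is cube-ideal by Remark 2.2.

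Fix a square frame $F$. Uniformly for $a\le n^2$, the number of scattered $a$-subsets of $\overline F$ is $(N/2-O(n^{10}))^a/a!=(1-o(1))(N/2)^a/a!$. By Lemmas 2.3 and 2.4, the number of standard pairs $(F,T)$ with $a$ defects is therefore
$$(1-o(1))\frac{\Lambda_n^a}{a!}2^{N/2}.\tag{3}$$
As $\Lambda_n\sim\frac{49}{64}n^2$, we have $\sum_{a\le n^2}\Lambda_n^a/a!=(1-o(1))e^{\Lambda_n}$. So the total number of standard pairs is asymptotic to (2).

Distinct square frames share at most $N/4$ points. Hence at most $n^4(N+1)^{2n^2}2^{N/4}$ sets $T$ occur in more than one standard pair, and each occurs in at most $n^2$. These pairs are negligible. Thus the cube-ideal sets arising from exactly one standard pair already attain (2) asymptotically. Both theorems follow, the Poisson law coming from (3). $\square$

## 4 Templates

Throughout this section, fix $K$ and take the following data:

- a set $J\subseteq[n]$ with $m:=|J|\ge n-K$;
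- a set $F$ with $F+e_j=\overline F$ for all $j\in J$;
- an integer $g\ge n^2$ and a set $W\subseteq\{0,1\}^n$ with $|W|\le gn^3$.

Let $\Gamma$ be the spanning subgraph of $G_n$ formed by the edges with directions in $J$. It is $m$-regular and bipartite, with sides $F$ and $\overline F$. Write $\Gamma(A)$ for the set of $\Gamma$-neighbors of points of $A$, and $e(U)$ for the number of edges of $\Gamma[U]$. Put
$$t:=gn^{-3/4}\ge n^{5/4}.$$
All estimates will be uniform in $J,F,g,W$.

Let $\mathcal T$ be the family of admissible sets $T$ for which $A:=T-F$ satisfies
$$|\Gamma(A)|\le g\qquad\text{and}\qquad A\cup\Gamma(A)\subseteq W.$$
The goal of the section is the following statement.

**Proposition 4.1.** *There is an absolute constant $c>0$ such that, for all but at most $2^{N/2-ct}$ sets $T\in\mathcal T$, there is a set $V$ for which $G_n[V]$ has maximum degree at most $2$ and*
$$|V|\ge N/2-t,\qquad |T-V|\le t,\qquad |V-F|\le2g.$$

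For $T\in\mathcal T$, let $T^\circ:=A\cup(T\cap\Gamma(A))\subseteq W$. This is a union of components of $\Gamma[T]$. Regularity gives $|A|\le|\Gamma(A)|$, so $|T^\circ|\le2g$.

Our first lemma says that the large degrees in $T^\circ$ are due to a subset that can be described with few bits per point.

**Lemma 4.2.** *Fix $0<\varepsilon<1$. To every $T\in\mathcal T$ one can assign $Z\subseteq T^\circ$ so that*

*(i) every point of $T^\circ$ has at most $n^{1/10}$ $\Gamma$-neighbors in $T-Z$, and*

*(ii) $\sum_Z2^{-\varepsilon|Z|}\le2^{o(t)}$, where the sum is over the distinct sets assigned.*

*Proof.* Choose a constant $r\ge3$ with $r^22^{-\varepsilon(r-2)}\le\frac12$. For a point $v$ and $I\subseteq J$, let
$$L_k(v,I):=\Big\{v+\sum_{i\in I'}e_i:\ I'\subseteq I,\ |I'|=k\Big\}.$$
Fix an ordering of all pairs $(v,I)$. Start with $Z=\emptyset$ and apply the following rules until neither applies. Rule 1 has priority, and each rule uses the first eligible pair.

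1. If $|I|=r$, $L_1(v,I)\cap Z=\emptyset$ and $L_2(v,I)\cup L_3(v,I)\subseteq Z$, add $L_1(v,I)\cap T$ to $Z$.
2. If $v\in W$, $I\neq\emptyset$, $L_2(v,I)\subseteq T^\circ$ and $|L_2(v,I)-Z|\ge|I|\log^2n$, add $L_2(v,I)$ to $Z$.

Both rules keep $Z$ inside $T^\circ$. Rule 1 omits at most two points of $L_1(v,I)$, since three omitted points $v+e_i,v+e_j,v+e_k$ would give an obstruction centered at $v+e_i+e_j+e_k$. So each step enlarges $Z$, and the process ends.

**Claim 1.** *Statement (ii) holds.*

*Proof of Claim.* Record the set $\mathcal H$ of pairs used by Rule 2. Also record, in order, which of the $r$ positions were omitted at each use of Rule 1; there are at most $r^2$ options per use.

These data determine the process. Eligibility for Rule 1 depends only on the current $Z$. When Rule 1 does not apply, the next pair is the first one in $\mathcal H$ with $|L_2(v,I)-Z|\ge|I|\log^2n$, and the process stops if there is none.

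If Rule 1 is used $\ell$ times, then $|Z|\ge(r-2)\ell+\sum_{(v,I)\in\mathcal H}|I|\log^2n$. Thus
$$\sum_Z2^{-\varepsilon|Z|}\le\sum_{\ell\ge0}2^{-\ell}\prod_{v\in W,\ I\ne\emptyset}\left(1+2^{-\varepsilon|I|\log^2n}\right)\le2\exp\Big(|W|\sum_{k\ge1}\big(n2^{-\varepsilon\log^2n}\big)^k\Big).$$
The last expression is at most $2e^{g/n}=2^{o(t)}$. $\Diamond$

From now on, $Z$ is the final set.

**Claim 2.** *If $v\in T^\circ$, $I\subseteq J$, $L_1(v,I)\subseteq T$ and $|I|\ge\log^{13}n$, then some $I'\subseteq I$ with $|I'|\ge|I|^{1/3}$ has $L_2(v,I')\subseteq Z$.*

*Proof of Claim.* Join $i,j\in I$ when $v+e_i+e_j\notin T$. This graph is triangle-free, so it has an independent set $I''$ of size at least $\lfloor\sqrt{|I|}\rfloor$. Then $L_2(v,I'')\subseteq T^\circ$. Since Rule 2 does not apply, fewer than $|I''|\log^2n$ pairs $i,j\in I''$ have $v+e_i+e_j\notin Z$. By Turán's theorem, some subset of $I''$ of size at least $|I''|/(2\log^2n+1)\ge|I|^{1/3}$ contains no such pair. $\Diamond$

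Suppose that (i) fails, so $L_1(v,I)\subseteq T-Z$ for some $v\in T^\circ$ and $|I|>n^{1/10}$. Claim 2 gives $I_0\subseteq I$ with $L_2(v,I_0)\subseteq Z$. For $k=1,\dots,r$, pick $i_k\in I_{k-1}$ and apply Claim 2 to $v+e_{i_k}$ and $I_{k-1}-\{i_k\}$. This gives $I_k\subseteq I_{k-1}-\{i_k\}$ with $L_2(v+e_{i_k},I_k)\subseteq Z$. As $r$ is constant, all these sets have size at least a fixed positive power of $n$, so the applications are valid. But now $(v,\{i_1,\dots,i_r\})$ is eligible for Rule 1, a contradiction. $\square$

A *template* is a pair $(R,U)$ of disjoint sets. Its *completions* are the $2^{|U|}$ sets between $R$ and $R\cup U$.

**Lemma 4.3.** *Fix $\varepsilon$ and an assignment as in Lemma 4.2. To every $T\in\mathcal T$ one can further assign a template $(R,U)$, of which $T$ is a completion, so that*

*(i) $|U|\le N/2-\frac{1-\varepsilon}2|Z|+o(t)$, $\ |U-F|\le2g$ and $|R|\le|Z|+o(t)$, and*

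*(ii) for each $Z$, at most $2^{o(t)}$ templates are used.*

*Proof.* In this proof, neighbors are taken in $\Gamma$. Start with $U:=(F\cup W)-Z$, which contains $T-Z$.

We modify $U$ by *probing* points $v$. If $v\notin T$, remove $v$ from $U$. If $v\in T$, call the probe *successful*, remove $v$ and all its neighbors from $U$, and write down the *record* $(v,\Gamma(v)\cap(T-Z))$. We only probe points of $U-F$ or of $Z$. Hence successful probes are at points of $T^\circ$, and $F-U\subseteq\Gamma(A)$ holds at all times. There are three stages.

*Stage 1.* While some point of $U-F$ has at least $m/2$ neighbors in $U$, probe the first such point. Each success removes at least $m/2$ points of $\Gamma(A)$, so there are at most $2g/m$ successes. Afterwards, every point of $U-F$ has more than $m/2$ neighbors in $F-U$. Counting edges gives $|U-F|\le2g$.

*Stage 2.* While some point of $Z$ has at least $\varepsilon m$ neighbors in $U$, probe the first such point. The points removed lie in $(U-F)\cup\Gamma(A)$, so there are at most $3g/(\varepsilon m)$ probes.

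From then on, counting the edges at $U$ gives
$$m|U|\le2e(U)+\varepsilon m|Z|+m(N-|U|-|Z|).$$
Equivalently, $e(U)\ge m\xi$, where
$$\xi:=|U|-\frac N2+\frac{1-\varepsilon}2|Z|\le3g.$$

*Stage 3.* While $\xi>g/m$, probe the first point of $U-F$ having the most neighbors in $U$. It has at least $m\xi/(2g)$ of them. So each success multiplies $\xi$ by at most $1-m/(2g)$, and no probe increases $\xi$. There are $O(g\log n/n)$ successes.

At the end, put $R:=T-U$. It consists of $Z$ and the points appearing in the records. There are at most $q:=\lceil Cg\log n/n\rceil$ records, for a constant $C=C(\varepsilon)$. By Lemma 4.2 (i), each involves at most $n^{1/10}+1$ points. Together with $\xi\le g/m$, this proves (i).

The set $Z$ and the set of records determine the whole process, since a probe succeeds exactly when its point has a record. At most $M:=gn^3(n+1)^{n^{1/10}}$ records are possible. So the number of sets of at most $q$ records is at most
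$$(eM/q)^q=2^{O(gn^{-9/10}\log^2n)}=2^{o(t)}.$$
This proves (ii). $\square$

*Proof of Proposition 4.1.* Apply the two lemmas with $\varepsilon=\frac18$. In particular,
$$|U|\le N/2-|Z|/4+o(t).\tag{4}$$

We *clean* the template of $T$ in rounds. If some completion of the current template has an obstruction, take the first such obstruction in a fixed ordering. Remove from $U$ those of its seven points that lie in $U$, and put into $R$ those of them that lie in $T$. The set $T$ remains a completion. As $T$ is admissible, each round removes at least one point. We end with a template all of whose completions are admissible.

Let $s:=t/100$. Call $T$ *exceptional* if $|Z|\ge s$, or $|U|\le N/2-s$ before cleaning, or cleaning takes at least $s$ rounds.

**Claim 1.** *At most $2^{N/2-ct}$ sets are exceptional, for an absolute constant $c>0$.*

*Proof of Claim.* Fix $(Z,R,U)$ before cleaning. Run the cleaning on a uniformly random completion, stopping if the chosen obstruction turns out to be present. In each round this happens with conditional probability at least $2^{-7}$. So at most $(127/128)^s2^{|U|}$ admissible completions take at least $s$ rounds.

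If $|Z|\ge s$, then (4) gives $|U|\le N/2-|Z|/8-s/8+o(t)$. If $|U|\le N/2-s$, then averaging this with (4) gives the same bound.

In every case, the triple accounts for at most $2^{N/2-|Z|/8-c's+o(t)}$ exceptional sets, where $c'>0$ is absolute. Sum over triples using Lemma 4.3 (ii) and Lemma 4.2 (ii). $\Diamond$

Let $T$ be nonexceptional, with cleaned template $(R',U')$. Then $|U'|\ge N/2-8s$ and $|R'|\le9s$.

**Claim 2.** *Every $v\in R'$ has at most eight $G_n$-neighbors in $U'$.*

*Proof of Claim.* Suppose it has nine. The set $T^+:=R'\cup U'$ is admissible. So among these nine directions, the pairs $i,j$ with $v+e_i+e_j\notin T^+$ form a triangle-free graph. Every triangle-free graph on nine vertices has an independent set of size four. Call its elements $1,2,3,4$.

Since $v+e_1$ is not the center of an obstruction with directions $2,3,4$, we may assume that $v+e_1+e_2+e_3\in T^+$. This point is then the center of an obstruction of the completion $T^+-\{v+e_1,v+e_2,v+e_3\}$, a contradiction. $\Diamond$

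Let $V$ consist of the points of $U'$ with no $G_n$-neighbor in $R'$. By Claim 2, $|V|\ge N/2-80s$ and $|T-V|\le81s$. Also $|V-F|\le2g$.

Finally, suppose that $v,v+e_i,v+e_j,v+e_k\in V$. None of their neighbors is in $R'$, so adding these four points to $R'$ gives a completion with an obstruction. This is impossible, so $G_n[V]$ has maximum degree at most $2$. $\square$

## 5 Proof of Theorem 3.1

We need one theorem from the literature and two lemmas. For $y\in Y\subseteq\{0,1\}^n$, let $h_Y(y)$ be the number of neighbors of $y$ outside $Y$.

**Theorem 5.1** (Talagrand [18]; see also [6, (1.6)])**.** *There is an absolute constant $c_0>0$ such that, whenever $0<|Y|\le N/2$,*
$$\sum_{y\in Y}\sqrt{h_Y(y)}\ge c_0|Y|\sqrt{\log(N/|Y|)}.$$

**Lemma 5.2.** *For every $d$ there is $\gamma_d>0$ with the following property. If $|H|,|X|\le\gamma_dN$, and each point of $H-X$ has at most $d$ $G_n$-neighbors outside $H\cup X$, then $|H|\le\sqrt n\,|X|$.*

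*Proof.* Choose $\gamma_d\le\frac14$ so that $c_0\sqrt{\log(1/(2\gamma_d))}\ge\sqrt d+1$. For $Y:=H\cup X$, Theorem 5.1 gives $(\sqrt d+1)|Y|\le\sqrt d\,|Y|+\sqrt n\,|X|$. $\square$

An edge *crosses* $H$ if exactly one of its ends is in $H$.

**Lemma 5.3.** *In the setting of §4, let $V$ be as in Proposition 4.1, and let $H:=V\triangle F$. There is a set $X$ with $|X|\le9t$ such that the edges of $\Gamma-X$ crossing $H$ form a graph of maximum degree at most $2$.*

*Proof.* An edge of $\Gamma$ crosses $H$ exactly when it lies inside $V$ or inside $\overline V$. Let $X$ be the set of points of $\overline V$ with at least $m/4$ $\Gamma$-neighbors in $\overline V$. We have $e(V)\le2|V-F|\le4g$, so regularity gives
$$\frac m4|X|\le2e(\overline V)=2e(V)+m(N-2|V|)\le8g+2mt.$$
Thus $|X|\le9t$.

The degree bound holds at points of $V$. Suppose that a point of $\overline V-X$ has three $\Gamma$-neighbors in $\overline V-X$. Each of these four points is moved into $\overline V$ by fewer than $m/4$ directions of $J$. So some direction moves all four into $V$, giving a vertex of degree at least $3$ in $G_n[V]$, a contradiction. $\square$

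*Proof of Theorem 3.1.* Let $O$ be the set of points of odd weight. Apply Proposition 4.1 with $J=[n]$, $F=O$, $g=N/2$ and $W=\{0,1\}^n$. Then $\mathcal T$ consists of all admissible sets, and $t=Nn^{-3/4}/2$. All but $o(2^{N/2})$ admissible sets $T$ have a set $V$ as in the proposition. Take such $T$ and $V$, and let $H=V\triangle O$ and $X$ be as in Lemma 5.3.

Let $\gamma:=\gamma_4$, $K:=\lceil3/\gamma\rceil$ and $\delta:=9n^{-1/4}$. For $y\in\{0,1\}^n$, put
$$H_y:=H\triangle(H+y),\qquad X_y:=X\cup(X+y).$$
If an edge crosses $H_y$, then it or its translate by $y$ crosses $H$. So each point of $H_y-X_y$ has at most four neighbors outside $H_y\cup X_y$. Since $|X_y|\le18t$, Lemma 5.2 yields
$$|H_y|\le\gamma N\quad\Longrightarrow\quad|H_y|\le\delta N.\tag{5}$$
Let $J_0:=\{i:|H_{e_i}|\le\gamma N\}$, and let $L$ be the subgroup generated by $\{e_i:i\in J_0\}$.

**Claim 1.** *$|J_0|\ge n-K$.*

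*Proof of Claim.* Each point belongs to $H_{e_i}-X_{e_i}$ for at most two values of $i$. Hence $(n-|J_0|)(\gamma N-18t)\le2N$. $\Diamond$

**Claim 2.** *Some union $H^*$ of cosets of $L$ satisfies $|H\triangle H^*|\le\delta N$.*

*Proof of Claim.* We have $|H_{y+e_i}|\le|H_y|+|H_{e_i}|$ and $2\delta\le\gamma$. Induction on the weight of $y$, using (5), gives $|H_y|\le\delta N$ for all $y\in L$.

If $H$ has density $p$ in a coset, then the density of $H_y$ in that coset, averaged over $y\in L$, is $2p(1-p)\ge\min(p,1-p)$. So we may take $H^*$ to be the union of the cosets with $p>\frac12$. $\Diamond$

Let $F^*:=H^*\triangle O$. Then $F^*+e_j=\overline{F^*}$ for all $j\in J_0$.

Suppose that $G_n[F^*]$ or $G_n[\overline{F^*}]$ contains a star with three edges. These edges cross $H^*$, as do those of the $|L|\ge2^{-K}N$ translates of the star by $L$. Each point lies in at most four translates, and $X\cup(H\triangle H^*)$ has $o(N)$ points. So some translate avoids this set, contrary to Lemma 5.3.

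Thus $F^*$ is a $K$-frame. Since $V\triangle F^*=H\triangle H^*$, we get $|T-F^*|\le t+\delta N\le Nn^{-1/5}$. $\square$

## 6 Clusters and proof of Theorem 3.2

Fix $K$ and a $K$-frame $F$. Define $m$ and $\Gamma$ as in §4, with $J=J(F)$.

A set is *$k$-linked* if it becomes connected when points at distance at most $k$ are joined. In a graph of maximum degree $\Delta$, at most $(e\Delta)^a$ connected $a$-sets contain a given vertex (see [8]). So for fixed $k$, there are at most $Nn^{(k+1)a}$ $k$-linked sets of size $a$.

A *cluster* is a nonempty $6$-linked set $A\subseteq\overline F$ with $|A|\le Nn^{-1/5}$.

**Lemma 6.1.** *Let $A\subseteq\overline F$ and $B\subseteq F$. If $A\cup B$ is admissible, then $|B\cap\Gamma(A)|\le2|A|$. Consequently,*
$$w(A)\le n^{3|A|}2^{-|\Gamma(A)|}.$$

*Proof.* For $u\in\Gamma(A)$, let $d(u)$ be the number of its $\Gamma$-neighbors in $A$. Given $v\in A$, form a graph on $\{i\in J:v+e_i\in B\}$ by joining $i,j$ when $v+e_i+e_j\in A$. For an unjoined pair, the point $v+e_i+e_j$ lies in $\overline F-A$. Hence the graph has no independent set of size $3$. The degree of $i$ is at most $d(v+e_i)-1$.

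By the Caro–Wei inequality [5], the independence number of a graph is at least $\sum_i1/(\deg(i)+1)$. Therefore
$$\sum_{u\in B\cap\Gamma(v)}\frac1{d(u)}\le2.$$
Summing over $v\in A$ proves the first statement.

As $|\Gamma(A)|\le n|A|$, there are at most $(en/2)^{2|A|}\le n^{3|A|}$ possibilities for $B\cap\Gamma(A)$. Each has probability $2^{-|\Gamma(A)|}$. $\square$

**Proposition 6.2.** *The sum of $w(A)$ over clusters with at least two points is $o(1)$, uniformly in $F$.*

*Proof.* Write $a:=|A|\ge2$ and $g:=|\Gamma(A)|$.

**Claim 1.** *The clusters with $g\ge a\log^2n$ contribute $o(1)$.*

*Proof of Claim.* Two points have at most two common neighbors, so $g\ge2m-2$. Hence $g=0.6g+0.4g\ge1.1n+0.4a\log^2n$. By Lemma 6.1, the contribution is at most
$$N2^{-1.1n}\sum_{a\ge2}\big(n^{10}2^{-0.4\log^2n}\big)^a=o(1).\qquad\Diamond$$

It remains to treat clusters with $g<a\log^2n$. Any $k$ points of the hypercube span at most $\frac k2\log k$ edges [10]. The set $A\cup\Gamma(A)$ has at most $2g$ points and spans at least $am$ edges. So $\log(2g)\ge m/\log^2n$, and in particular $g\ge n^2$. Put $t:=gn^{-3/4}$.

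Assign to $A$ a maximal subset $Y\subseteq A$ whose points have pairwise distances at least $3$. Their neighborhoods are disjoint, so $|Y|\le g/m$. Every point of $A$ is within distance $2$ of $Y$, so $Y$ is $10$-linked. For given $g$, the number of possible sets $Y$ is therefore at most $2Nn^{11g/m}=2^{o(t)}$.

**Claim 2.** *The clusters with $g<a\log^2 n$ and with given $g$ and $Y$ contribute at most $2^{-ct}$.*

*Proof of Claim.* Let $W$ be the set of points within distance $3$ of $Y$. Then $|W|\le gn^3$ and $A\cup\Gamma(A)\subseteq W$. So every admissible $T$ whose defect set $A$ is one of these clusters belongs to the family $\mathcal T$ of §4. By Proposition 4.1, it is enough to show that no such $T$ has a set $V$ as described there.

Suppose one does. Take $H=V\triangle F$ and $X$ from Lemma 5.3. Since $g<Nn^{-1/5}\log^2n$,
$$|H|=2|V-F|+N/2-|V|\le4g+t=o(N)\qquad\text{and}\qquad|X|\le 9t=o(N).$$
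Each point of $H-X$ has at most $K+2$ $G_n$-neighbors outside $H\cup X$. Lemma 5.2 gives $|H|\le9t\sqrt n$. As $A\cap V\subseteq H$ and $|A-V|\le t$,
$$a\le t+9t\sqrt n\le10gn^{-1/4}<10an^{-1/4}\log^2n.$$
This is false for large $n$. $\Diamond$

The remaining clusters thus contribute at most $\sum_{g\ge n^2}2^{-cgn^{-3/4}/2}=o(1)$. $\square$

*Proof of Theorem 3.2.* The maximal $6$-linked subsets of a set $A\subseteq\overline F$ with $|A|\le Nn^{-1/5}$ are clusters at pairwise distances at least $7$. By Lemma 2.3 and Proposition 6.2,
$$\sum_{|A|\le Nn^{-1/5}}w(A)\le\prod_{C\text{ a cluster}}(1+w(C))\le e^{\Lambda(F)+o(1)}.$$
Multiply by $2^{N/2}$. $\square$

## 7 Resistance and distance

We begin with the sets of resistance zero. Let $R_{1,1}:=\{000,110,101,011\}$.

**Remark 7.1.** *For $n\ge6$, the set $S:=R_{1,1}\times R_{1,1}\times\{0,1\}^{n-6}$ is cube-ideal and has $\rho(S)=0$.*

*Proof.* The set $R_{1,1}$ is cube-ideal by Remark 2.2. The polyhedral definition shows that products and restrictions preserve cube-idealness. So $S$ is cube-ideal, and it suffices to treat $n=6$.

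Deleting any point creates a $P_3$ restriction. Now add a point $(x,y)\notin S$, where by symmetry $x\notin R_{1,1}$. Choose $y'\notin R_{1,1}$ at distance $2$ or $3$ from $y$, and let $I\subseteq\{4,5,6\}$ be the set of coordinates where they differ. The induced clutter at $(x,y')$ consists of $I$ and the pairs $\{i,j\}$ with $i\le3<j$. Deleting the elements outside $I\cup\{1\}$ leaves a delta. $\square$

*Proof of Theorem 1.1.* By §3, we may take $S=\overline T$ for a uniformly random standard pair $(F,T)$. Condition on $F$, say with omitted coordinates $1,2$, and on $A=T-F$. By (3), we may assume that $|A|=(\frac{49}{64}+o(1))n^2$. The set $B=T\cap F$ is uniform subject to conditions (a) and (b) of Lemma 2.4 at every $v\in A$.

**Claim 1.** *With probability $1-o(1)$, the number of points of $F$ that $S$ does not resist is $n|A|+o(n^3)$.*

*Proof of Claim.* For $x\in F$, the set $T\triangle\{x\}$ still has defect set $A$. So $S$ resists $x$ exactly when $B\triangle\{x\}$ satisfies (a) and (b) at every defect.

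These conditions can fail at $v$ only if $x$ is one of the $n-2$ neighbors of $v$ in $F$, or one of the at most six other points in the squares of $G_n[F]$ through its neighbors in $B$. Conversely, if $v$ has two neighbors in $B$, then (a) fails whenever $x$ is one of its other $n-4$ neighbors in $F$.

By (1), a given defect has two neighbors in $B$ with probability $1-O(1/n)$. By Markov's inequality, with probability $1-o(1)$ all but $o(n^2)$ defects do. Distinct defects have disjoint neighborhoods, and the claim follows. $\Diamond$

**Claim 2.** *The expected number of points of $\overline F$ that $S$ resists is $O(n^2)$.*

*Proof of Claim.* The set $A$ has at most $n^2$ points. If $S$ resists $x\in\overline F-A$, then $T\cup\{x\}$ is admissible.

Assume first that $x$ is at distance at least $5$ from $A$. Admissibility forces $x$ to have at most two neighbors in $B$. Its $n-2$ neighbors in $F$ belong to $B$ independently with probability $\frac12$, so this has probability $O(n^22^{-n})$.

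There are $O(n^6)$ other points $x$. Each is within distance $4$ of exactly one defect $v$. At most one point $x+e_k+e_l$, $3\le k<l$, lies in $T$, so admissibility forces $x$ to have at most three neighbors in $B$. Expose $B$ on the neighbors of all defects, and then on the squares through those neighbors that lie in $B$. The rest of $B$ is uniformly random. At most four neighbors of $x$ have been exposed: at most two shared with $v$, and at most one in each of two squares. So the probability is $O(n^32^{-n})$.

Summing over $x$ proves the claim. $\Diamond$

By the two claims and Markov's inequality, $\rho(S)=N/2-n|A|+o(n^3)$ with probability $1-o(1)$. $\square$

*Proof of Theorem 1.4.* Let $O$ again be the set of points of odd weight. For any $S$, the sets $\emptyset$, $S\cup O$ and $S\cup\overline O$ are cube-ideal, the last two by Remark 2.2. Their distances from $S$ add up to $N$, so one of them is at most $N/3$.

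For the second statement, fix $0<\varepsilon<1$. Apply Lemmas 4.2 and 4.3 with $J=[n]$, $F=O$, $g=N/2$ and $W=\{0,1\}^n$. Since $|Z|\le N$, every admissible set is a completion of one of at most $2^{\varepsilon N+o(N)}$ templates, each satisfying
$$|R|+2|U|\le(1+\varepsilon)N+o(N).$$

Let $T^*$ contain each point independently with probability $\frac23$. Every completion of $(R,U)$ differs from $T^*$ in at least $|R-T^*|+|T^*-(R\cup U)|$ points. This is a sum of at most $N$ independent indicators, with mean
$$\frac{2N-|R|-2|U|}3\ge\frac{1-\varepsilon}3N-o(N).$$
By Hoeffding's inequality, it falls more than $\sqrt\varepsilon N$ below its mean with probability at most $e^{-2\varepsilon N}$. A union bound over the templates gives a set $T^*$ at distance at least $(\frac{1-\varepsilon}3-\sqrt\varepsilon-o(1))N$ from every admissible set. By Remark 2.2, $\overline{T^*}$ is at least this far from every cube-ideal set. As $\varepsilon$ was arbitrary, the theorem follows. $\square$
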